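\documentclass[10pt,b5paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20mm]{geometry}
\usepackage{hyperref}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\logit}{\operatorname{logit}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Binet formulae and complete monotonicity for the medians of the
beta and gamma distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
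Fix $0<p<\frac12$ and $q=1-p$, let $m(s)$ be the median of $\mathrm{Beta}(ps,qs)$, and put
$\varphi(s)=\logit p-\logit m(s)$. We continue $\varphi$ holomorphically to $\Re s>0$ and show
that its real part has one sign on the imaginary axis. This gives two exact integral formulae
with a nonnegative density, analogous to Binet's formulae for $\log\Gamma$. They show that
$s\varphi(s)$ is a Stieltjes function of $s^2$, and that $\varphi$ and $1/m$ are completely
monotone. The limit $p\to0$ gives the corresponding formulae for the gamma median. For fixed
$p$ we also find the late coefficients of the divergent asymptotic series of $m(s)$, and prove
that its Borel sum is $m(s)$ for every $s>0$. As a by-product we prove Lyon's conjecture that
the Paulson--Wilson--Hilferty approximation exceeds the median of $\mathrm{Beta}(a,b)$ when
$1\le a<b$.
\end{abstract}

\section{Introduction}\label{sec:intro}

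Let $0<p<\tfrac12$, $q=1-p$, and consider
\[
  m(s):=\med\mathrm{Beta}(ps,qs),\qquad s>0 .
\]
The mean of this law is $p$ for every $s$, and $s$ plays the part of a sample size. Up to
reflection, every asymmetric beta law is of this form. From an expansion of the central
binomial tail, Elezovi\'c \cite[Thm 5.1]{elezovic} obtained a formula equivalent to
\begin{equation}\label{eq:source}
  m(s)=p-\frac{q-p}{3s}-\frac{(q-p)(86pq-8)}{405\,pq\,s^{2}}+O(s^{-3}).
\end{equation}
It is the two-parameter counterpart of Choi's expansion
$m_\Gamma(a)=a-\frac13+\frac8{405a}+\cdots$ of the median of the gamma law of shape $a$
\cite{choi}.

Such an expansion gives no information at a prescribed $s$. For the central binomial
\emph{mass} this is repaired by Binet's formula, which replaces Stirling's series by an
integral with a kernel of one sign; see \cite{elezovic_fam}. The median is defined only
implicitly, and to our knowledge no formula of this kind is known for it, even in the gamma
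case. The known global results are inequalities \cite{chen_rubin,lyon} and signs of a first or
second derivative \cite{alm,askitis,bp2006,bp2008}.

This paper supplies the formula. It concerns the distance from median to mean on the logit
scale,
\[
  \varphi(s):=\log\frac{p\,(1-m(s))}{q\,m(s)} ;
\]
thus $e^{-\varphi(s)}$ is the median of the $F$ distribution with $2ps$ and $2qs$ degrees of
freedom. Our main result, Theorem~\ref{thm:main}, is that for all $s>0$
\[
  \varphi(s)=\frac{q-p}{3pq\,s}
  +\frac{2}{\pi s}\int_0^\infty\frac{\xi^{2}\rho(\xi)}{s^{2}+\xi^{2}}\,d\xi
  =\int_0^\infty e^{-st}\kappa(t)\,dt,
\]
where
\[
  \rho\ge0,\qquad \kappa(t)\ge\kappa(0)=\frac{q-p}{3pq}.
\]
The density $\rho$ is not given in elementary terms: it is a boundary value of the median at
the imaginary sample size $s=i\xi$. Its positivity determines the signs of \emph{all}
derivatives of $\varphi$. In particular
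\[
  (-1)^n\frac{d^n}{ds^n}\,\frac1{m(s)}\ge0,\qquad
  (-1)^n\frac{d^n}{da^n}\,\frac{a}{m_\Gamma(a)}\ge0\qquad(n\ge0;\ s,a>0).
\]
Berg and Pedersen \cite{bp2006} proved that $a\log(a/m_\Gamma(a))$ decreases, a key step in
their treatment of the Chen--Rubin conjecture. Theorem~\ref{thm:gamma} shows that it is a
Stieltjes function of $a^2$.

The proof has three parts. Section~\ref{sec:tail} expresses the central tail exactly through
central masses, and deduces the sign of its phase at imaginary $s$. Section~\ref{sec:cont}
shows that the median has no singularity in $\Re s>0$. There we read the incomplete beta
function as a Schwarz--Christoffel map and deform its polygon quasiconformally.
Section~\ref{sec:axis} follows a path from the mean to the median at imaginary $s$, and shows
that it cannot return to a certain line. Poisson's formula then gives the theorem
(Section~\ref{sec:binet}).

Section~\ref{sec:cons} returns to \eqref{eq:source}. For fixed $p$ we find the size and sign of
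the late terms of the full series, and show that Borel summation recovers the median exactly at
every $s>0$. We also prove a conjectured upper bound of Lyon \cite{lyon} for the median of
$\mathrm{Beta}(a,b)$, $1\le a<b$.

Throughout, $I_x(a,b)$ is the regularised incomplete beta function and, unless stated
otherwise,
\[
  a=ps,\quad b=qs,\quad \Delta=q-p,\quad
  c_0=\frac{\log 2q}{p},\quad c_\infty=\frac{\Delta}{3pq}.
\]
We have $c_0>c_\infty$, since $\log 2q=\log(1+\Delta)>\Delta/(2q)$. A function $f$ on
$(0,\infty)$ is \emph{completely monotone} if $(-1)^nf^{(n)}\ge0$ for all $n\ge0$. It is a
\emph{Stieltjes function} if $f(w)=c+\int_{[0,\infty)}(w+x)^{-1}d\mu(x)$ with $c\ge0$ and
$\mu\ge0$. For both classes see \cite{ssv}.

\section{The central tail in terms of masses}\label{sec:tail}

Put
\[
  K(y):=\log(q+pe^{y})-py,\qquad
  \beta(s):=\frac{\Gamma(s+1)}{\Gamma(ps+1)\Gamma(qs+1)}\,p^{ps}q^{qs}.
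\]
Here $K$ is the cumulant generating function of a centred Bernoulli variable, and $\beta$
interpolates the mass of $\Bin(s,p)$ at its mean. For $s>0$ the substitution
$x=pe^y/(q+pe^y)$ gives
\begin{equation}\label{eq:F}
  I_x(a,b)=F_s(y):=pq\,s\,\beta(s)\int_{-\infty}^{y}e^{-sK(t)}\,dt .
\end{equation}
The mean corresponds to $y=0$ and the median to $y=-\varphi(s)$. Define $\theta$ by
\begin{equation}\label{eq:theta}
  I_p(a,b)=\tfrac12+\Delta\,\beta(s)\,\theta(s).
\end{equation}
For integers $a,b$, the product $2\Delta\beta\theta$ is the central tail $T_{s-1}(p;p)$ of
\cite{elezovic}. The median is determined by
\begin{equation}\label{eq:median}
  \int_0^{\varphi(s)}e^{-sK(-t)}\,dt=\frac{\Delta\,\theta(s)}{pq\,s}.
\end{equation}

We shall use that
\[
  S_2(v):=\frac{v^2}{\sinh^2v},\qquad S_3(v):=\frac{v^3\cosh v}{\sinh^3v}
\]
decrease strictly on $(0,\infty)$. For $S_3$, the inequality $(\log S_3)'<0$ reads
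$3\sinh u<u(2+\cosh u)$ with $u=2v$, and follows by comparing Taylor coefficients.

\begin{lemma}[The mass]\label{lem:beta}
The function $\beta$ is the Laplace transform of a probability measure $\nu$ on $[0,\infty)$.
Moreover $-\pi/2<\arg\beta(i\xi)<0$ for $\xi>0$.
\end{lemma}

\begin{proof}
Let
\[
  h(t):=\frac1{e^t-1}-\frac1{e^{t/p}-1}-\frac1{e^{t/q}-1}.
\]
Then $h(0+)=\frac12$, $h(\infty)=0$, and
\[
  t^2h'(t)=pS_2\Bigl(\frac t{2p}\Bigr)+qS_2\Bigl(\frac t{2q}\Bigr)-S_2\Bigl(\frac t2\Bigr)<0 ,
\]
so $h>0$. The integral for the trigamma function gives
$(\log\beta)''(s)=\int_0^\infty e^{-st}t\,h(t)\,dt$. Since $\beta(0)=1$ and
$(\log\beta)'(\infty)=0$,
\[
  \log\beta(s)=-\int_0^\infty(1-e^{-st})\,\frac{h(t)}t\,dt,\qquad \Re s\ge0 .
\]
This is the L\'evy--Khintchine form of the Laplace transform of a probability measure on
$[0,\infty)$. Finally, with $\operatorname{Si}$ the sine integral,
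\[
  -\Im\log\beta(i\xi)=\int_0^\infty\frac{\sin\xi t}{t}\,h(t)\,dt
  =\int_0^\infty\operatorname{Si}(\xi t)\,\bigl(-h'(t)\bigr)\,dt .
\]
As $0<\operatorname{Si}<\pi$, this lies in $(0,\pi/2)$.
\end{proof}

\begin{proposition}[The tail]\label{prop:theta}
There is a smooth function $g$ on $[0,\infty)$, with $g>0$, $g'<0$ and
$\int_0^\infty g=\frac16$, such that
\begin{equation}\label{eq:g}
  \theta(s)=\frac13+\int_0^\infty e^{-s\tau}g(\tau)\,d\tau .
\end{equation}
Consequently $s(\theta(s)-\frac13)$ increases on $(0,\infty)$. The extension of $\theta$ to
$\Re s\ge0$ satisfies $|\theta|\le\frac12$, $\theta(s)=\frac13+O(|s|^{-1})$, and
\begin{equation}\label{eq:argtheta}
  -\frac\pi6\le\arg\theta(i\xi)<0\qquad(\xi>0).
\end{equation}
\end{proposition}

\begin{proof}
For $\tau>0$ let $y_-(\tau)<0<y_+(\tau)$ be the real roots of $K(y)=\tau$, and put
$D:=-y_--y_+$. Subtracting the two halves of the integral \eqref{eq:F} gives
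\begin{equation}\label{eq:thetaD}
  \theta(s)=\frac{pq}{2\Delta}\,s\int_0^\infty e^{-s\tau}D'(\tau)\,d\tau .
\end{equation}
Since $K(y)=\frac12pq\,y^2+\frac16pq\Delta\,y^3+\cdots$, the roots are convergent series in
$\sqrt\tau$ near $0$:
\begin{equation}\label{eq:puiseux}
  y_\pm(\tau)=\pm\sqrt{\frac{2\tau}{pq}}-\frac{\Delta\tau}{3pq}+\cdots .
\end{equation}
In particular $D'(0)=2\Delta/(3pq)$.

With $r=(p/q)e^{y_-}$, the equation $K(y_-)=\tau$ becomes
\[
  r(1+r)^{-1/p}=w,\qquad w:=p\,q^{q/p}e^{-\tau/p}.
\]
Lagrange inversion gives $d\log r/d\log w=\sum_{k\ge0}\binom{k/p}{k}w^k$. The same computation
with $p,q$ exchanged and $y$ replaced by $-y$ treats $y_+$. Therefore
\begin{equation}\label{eq:masses}
  -y_-'(\tau)=\frac1p\sum_{k\ge0}\beta\Bigl(\frac kp\Bigr)e^{-k\tau/p},\qquad
  y_+'(\tau)=\frac1q\sum_{k\ge0}\beta\Bigl(\frac kq\Bigr)e^{-k\tau/q}.
\end{equation}
These identities hold for large $\tau$, and then for all $\tau>0$ by analyticity, because
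$0<\beta\le1$ on $[0,\infty)$. Inserting Lemma~\ref{lem:beta} and summing the geometric series,
\begin{equation}\label{eq:J}
  D'(\tau)=\int J(\tau+t)\,d\nu(t),\qquad
  J(x):=\frac1{p(1-e^{-x/p})}-\frac1{q(1-e^{-x/q})}.
\end{equation}
The poles at $x=0$ cancel, and $J$ and each of its derivatives are bounded on $[0,\infty)$.
For $x>0$,
\[
\begin{aligned}
  x^2J'(x)&=S_2\Bigl(\frac x{2q}\Bigr)-S_2\Bigl(\frac x{2p}\Bigr)>0,\\
  x^3J''(x)&=2S_3\Bigl(\frac x{2p}\Bigr)-2S_3\Bigl(\frac x{2q}\Bigr)<0 .
\end{aligned}
\]
As $\nu$ is not concentrated at $0$, the function $g:=pq\,D''/(2\Delta)$ has $g>0$ and $g'<0$.
From $D'(\infty)=\Delta/(pq)$ we get $\int g=\frac12-\frac13$. Integration by parts in
\eqref{eq:thetaD} proves \eqref{eq:g}.

It follows that $|\theta-\frac13|\le\frac16$ in $\Re s\ge0$, whence $|\theta|\le\frac12$ and
$|\arg\theta|\le\pi/6$. A second integration by parts gives
\[
  s\bigl(\theta(s)-\tfrac13\bigr)=\int_0^\infty(1-e^{-s\tau})\bigl(-g'(\tau)\bigr)\,d\tau .
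\]
The right side is bounded in $\Re s\ge0$ and increasing for $s>0$. At $s=i\xi$ its real part is
positive, and this real part is $-\xi\Im\theta(i\xi)$.
\end{proof}

\begin{remark}[Relation to Ramanujan's equation]\label{rem:ramanujan}
For integers $a,b$, the number $p+\Delta\theta(s)$ is the binomial analogue of Ramanujan's
$\theta_n$ studied by Jogdeo and Samuels \cite{jogdeo_samuels}, who proved its monotonicity in
$s$ at fixed $a$. Proposition~\ref{prop:theta} keeps $p$ fixed instead. Its Poisson limit is
known: complete monotonicity is due to Adell and Jodr\'a \cite{adell_jodra}, and the Bernstein
property of $s(\theta-\frac13)$ to Koumandos \cite{koumandos}. The complete monotonicity of
$\beta$ is also known \cite{alzer}; we gave the proof because we need the phase. The passage
from Ramanujan's function to the gamma median is the method of Choi \cite{choi}.
\end{remark}

\section{The median at complex sample size}\label{sec:cont}

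The implicit function theorem makes $m$ real analytic on $(0,\infty)$, but does not say how far
it continues. For that we use the theorem of Ahlfors and Bers \cite{ahlfors_bers}, in the
following form.

\begin{quote}
Let $\zeta\mapsto\mu_\zeta$ be a holomorphic map from a domain in $\C^n$ into the open unit
ball of $L^\infty(\C)$, and let $w_0\in\{1,-1\}$. For each $\zeta$ there is exactly one
quasiconformal homeomorphism $R_\zeta$ of the Riemann sphere which fixes $0,w_0,\infty$ and has
Beltrami coefficient $\bar\partial R_\zeta/\partial R_\zeta=\mu_\zeta$. The value $R_\zeta(w)$
is jointly continuous in $(\zeta,w)$ and holomorphic in $\zeta$.
\end{quote}

\begin{lemma}[Opening two sectors]\label{lem:sectors}
The median $m(s)$ extends holomorphically to $\Re s>1$, where it omits the values $0$ and $1$.
\end{lemma}

\begin{proof}
For real $s>1$, take the half-strip $\{u+te^{i\pi p}:0\le u\le1,\ t\ge0\}$. Along its two
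infinite sides attach sectors with vertices $0$ and $1$, of openings $\pi p(s-1)$ and
$\pi q(s-1)$. The result is a polygon $P_s$, possibly many-sheeted, with angles $\pi a$ at $0$
and $\pi b$ at $1$ and a third vertex at infinity. By the Schwarz--Christoffel formula,
$x\mapsto I_x(a,b)$ maps the upper half-plane conformally onto $P_s$.

Map $P_2$ onto $P_s$ by the identity on the half-strip, and in each sector by multiplying the
polar angle, measured from the half-strip, by $s-1$. In a logarithmic coordinate the sector map
is $\ell+i\alpha\mapsto\ell+i(s-1)\alpha$, with Beltrami coefficient $(2-s)/s$. Transplant this
map to the upper half-plane and extend it by reflection. We obtain a quasiconformal map $R_s$
fixing $0,1,\infty$, with coefficient
\[
  \frac{2-s}{s}\,\mu_*,\qquad |\mu_*|\le1,\quad\mu_*\ \text{independent of }s .
\]
The side $[0,1]$ of the polygon is fixed pointwise, so $R_s(m(2))=m(s)$. Now $|2-s|<|s|$ exactly
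when $\Re s>1$. By the Ahlfors--Bers theorem $R_s(m(2))$ is holomorphic there. It omits $0$ and
$1$ because $R_s$ is injective.
\end{proof}

For smaller $\Re s$ we weld two triangles. In the next two lemmas $a$ and $b$ are independent
points of the strip $\Sigma:=\{\zeta:|\Re\zeta|<\frac12\}$. For $0\le t\le1$ put
\[
  L_a(t):=(1-t)e^{-i\pi a}+te^{i\pi a},\qquad
  \eta_a:=\frac{\sin\pi a}{\pi a}=\int_0^1\cos(\pi av)\,dv .
\]
Both have positive real part. With the principal logarithm, define for $\ell\in\R$
\[
  V_a(\ell,t):=\eta_a\ell+\frac1a\log L_a(t),\qquad V_0(\ell,t):=\ell+i\pi(2t-1).
\]
This is holomorphic in $a\in\Sigma$, and
\[
  V_a(\ell,1)-V_a(\ell,0)=2\pi i,\qquad
  dV_a=\eta_a\Bigl(d\ell+\frac{2\pi i\,dt}{L_a(t)}\Bigr).
\]
Thus $\Im(V_a/\eta_a)$ depends on $t$ alone and has positive derivative. Hence $V_a$ induces an
orientation-preserving bi-Lipschitz homeomorphism of $\R\times(\R/\mathbb Z)$ onto
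$\C/2\pi i\mathbb Z$. It follows that
\[
  H_a:\ w=e^{V_0(\ell,t)}\longmapsto e^{V_a(\ell,t)}
\]
is a quasiconformal homeomorphism of the sphere. It fixes $-1$, and it fixes $0$ and $\infty$
because $\Re\eta_a>0$. Its Beltrami coefficient is
\[
  \mu_a(w)=\frac{L_a(t)-1}{L_a(t)+1}\,\frac{w}{\bar w}.
\]
Let $T_a:=H_a(\D)$, where $\D$ is the unit disc. This is a Jordan domain containing $0$, bounded
by the curve $L_a(t)^{1/a}$ through $-1$. If $\Re a=0$, then $L_a(t)>0$ and $T_a=\D$.

\begin{lemma}\label{lem:triangle}
If $0<\Re a<\frac12$, $0<X<1$ and $0\le t\le1$, then $(XL_a(t))^{1/a}\in T_a$.
\end{lemma}

\begin{proof}
The point tends to $0$ as $X\to0$, so it suffices to show that it is never on $\partial T_a$.
Otherwise $\log X+\log L_a(t)=\log L_a(t')+2\pi ika$ for some $t'\in[0,1]$ and
$k\in\mathbb Z$. The argument of $L_a$ increases strictly from $-\pi\Re a$ to $\pi\Re a$.
Comparing imaginary parts, either $k=0$ and $t=t'$, or $k=t-t'=\pm1$. In both cases $X=1$.
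\end{proof}

Let $R_{a,b}$ be the quasiconformal map fixing $0,-1,\infty$ whose coefficient is $\mu_a$ in
$\D$ and $\mu_{-b}$ outside $\D$. Put
\[
  f_{a,b}:=R_{a,b}\circ H_a^{-1},\qquad \sigma:=\frac{\sin\pi b}{\sin\pi(a+b)} .
\]

\begin{lemma}[Welding two triangles]\label{lem:weld}
The homeomorphism $f_{a,b}$ fixes $0,-1,\infty$. The value $f=f_{a,b}(z)$ is jointly continuous
in $(a,b,z)$, and jointly holomorphic on the open set where $z\in T_a$. For real
$a,b\in(0,\frac12)$:
\begin{enumerate}
\item[(i)] if $z\in T_a$ and $z>0$, then $f>0$ and $I_{f/(1+f)}(a,b)=\sigma z^a$;
\item[(ii)] if $-1<z<0$, then $-1<f<0$ and $I_{-f}(a,1-a-b)=|z|^a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Continuity follows from the Ahlfors--Bers theorem. The maps $R_{a,b}$ and $H_a$ have the same
coefficient in $\D$, so $f_{a,b}$ is conformal in $T_a$. For $z\in T_a$ and $\varrho<1$ close
to $1$, Cauchy's formula reads
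\[
  f_{a,b}(z)=\frac1{2\pi i}\oint_{|w|=\varrho}\frac{R_{a,b}(w)\,dH_a(w)}{H_a(w)-z},
\]
and the right side is locally holomorphic in $(a,b,z)$.

Now let $a,b\in(0,\frac12)$. The Schwarz--Christoffel map
\begin{equation}\label{eq:SC}
  r\longmapsto I_{r/(1+r)}(a,b)=\frac1{\mathrm B(a,b)}\int_0^r x^{a-1}(1+x)^{-a-b}\,dx
\end{equation}
sends the upper half-plane onto the triangle with vertices $0,\,1,\,\sigma e^{i\pi a}$, the
images of $0,\infty,-1$. By reflection it sends $\C\setminus(-\infty,0]$ onto the kite with
vertices $0,\,\sigma e^{-i\pi a},\,1,\,\sigma e^{i\pi a}$. With
$\sigma':=\sin\pi a/\sin\pi(a+b)$ we have $\sigma L_a(t)+\sigma'L_{-b}(t)=1$. Therefore
\[
  U(\ell,t):=
  \begin{cases}
    \sigma e^{aV_a}=\sigma e^{a\eta_a\ell}L_a(t),&\ell\le0,\\
    1-\sigma'e^{-bV_{-b}}=1-\sigma'e^{-b\eta_b\ell}L_{-b}(t),&\ell\ge0,
  \end{cases}
\]
maps the strip $0<t<1$ homeomorphically onto the kite; the line $\ell=0$ goes to the vertical
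diagonal.

Compose $U$ with the inverse of \eqref{eq:SC}, and regard the result as a function of
$w=e^{V_0(\ell,t)}$. Since $U(\ell,1-t)=\overline{U(\ell,t)}$, it extends across the negative
axis to a homeomorphism of the sphere fixing $0,-1,\infty$. It is quasiconformal, analytic arcs
being removable, and its coefficient is that of $R_{a,b}$. By uniqueness it is $R_{a,b}$. So
\eqref{eq:SC} takes the value $\sigma z^a$ at $r=f_{a,b}(z)$, which proves (i). At $r=-x$,
$0\le x\le1$, the modulus of \eqref{eq:SC} is proportional to $I_x(a,1-a-b)$ and equals $\sigma$
for $x=1$. This proves (ii).
\end{proof}

The set $\{(a,b,z):z\in\overline{T_a}\}$ is homeomorphic to $\Sigma^2\times\overline\D$, hence
simply connected, and $f_{a,b}(z)/z$ is continuous and zero-free on it. Let
\[
  \Lambda_{a,b}(z):=\log\bigl(f_{a,b}(z)/z\bigr)
\]
be the continuous branch which is real in the situation of Lemma~\ref{lem:weld}(i). In the same
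way $\log(1+f_{a,b}(z))$ is defined and holomorphic for $z\in T_a$.

We return to $a=ps$, $b=qs$. Then $\sigma=\sin\pi qs/\sin\pi s$ is even and holomorphic in
$|\Re s|<1$, with $\sigma(0)=q$. For $|\Re s|<1/(2q)$ and $e^v\in\overline{T_a}$ put
\[
  Y(s,v):=\log\frac qp+v+\Lambda_{a,b}(e^v).
\]
In the notation \eqref{eq:F}, Lemma~\ref{lem:weld}(i) says that
\begin{equation}\label{eq:FY}
  F_s\bigl(Y(s,v)\bigr)=\sigma e^{av}
  \qquad\bigl(0<s<\tfrac1{2q},\ v\in\R,\ e^v\in T_a\bigr).
\end{equation}

\begin{proposition}[Continuation]\label{prop:cont}
The functions $m$ and $\varphi$ extend holomorphically to $\Re s>0$, and $\varphi$ extends
continuously to $\{\Re s\ge0\}\setminus\{0\}$. For $0\le\Re s<1/(2q)$, $s\ne0$,
\begin{equation}\label{eq:phiY}
  -\varphi(s)=Y\bigl(s,v_1(s)\bigr),\qquad v_1(s):=-\frac{\log2\sigma}{a},
\end{equation}
with the principal logarithm. The difference $\varphi(s)-c_0/s$ stays bounded as $s\to0$ in the
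closed half-plane.
\end{proposition}

\begin{proof}
\emph{The strip $0<\Re s<1/(2q)$.} We claim that $e^{v_1}\in T_a$. Write
$2\pi s=\alpha+i\gamma$, so that $0<\alpha<\pi/q$. For $0<\lambda\le q$,
\[
  \cot\pi\lambda s
  =\frac{\sin\lambda\alpha-i\sinh\lambda\gamma}{\cosh\lambda\gamma-\cos\lambda\alpha}.
\]
Its real part $C_\lambda$ is positive. It decreases strictly in $\lambda$, because
\[
  \frac1{C_\lambda}=\tan\frac{\lambda\alpha}2
  +\frac{\cosh\lambda\gamma-1}{\lambda}\cdot\frac{\lambda}{\sin\lambda\alpha}.
\]
Define real numbers $X,Z$ by $1/(2\sigma)=X\cos\pi a+iZ\sin\pi a$, that is, by
\[
  \tfrac12(\cot\pi a+\cot\pi b)=X\cot\pi a+iZ .
\]
The real part gives $X=\frac12(1+C_q/C_p)<1$. Using also the imaginary part,
\[
  X\pm Z=\frac{C_q}{2}\cdot
  \frac{e^{\mp q\gamma}\sin p\alpha+e^{\pm p\gamma}\sin q\alpha-\sin\alpha}
       {\sin p\alpha\,\sin q\alpha}.
\]
The numerator is clearly positive if $\pi\le\alpha<\pi/q$. If $\alpha<\pi$, it is positive
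because $\sin p\alpha>p\sin\alpha$, $\sin q\alpha>q\sin\alpha$ and
$pe^{\mp q\gamma}+qe^{\pm p\gamma}\ge1$. Thus $|Z|<X<1$, and $1/(2\sigma)=XL_a(t)$ with
$t=(X+Z)/(2X)$. Lemma~\ref{lem:triangle} proves the claim.

The right side of \eqref{eq:phiY} is therefore holomorphic in the strip, and by \eqref{eq:FY} it
equals $-\varphi(s)$ for real $s$. The median is $f/(1+f)$ with $f=f_{a,b}(e^{v_1})\ne-1$, so it
is holomorphic too.

\emph{The imaginary axis.} For $s=i\xi\ne0$ we have $\sigma>0$, so $e^{v_1}$ lies on the unit
circle $\partial T_a$. Hence \eqref{eq:phiY} gives the continuous extension. As $s\to0$ we have
$v_1=-c_0/s+O(s)$, and $\Lambda$ is bounded by compactness. This proves the last assertion.

\emph{The strip $\frac12<\Re s<\min\{\frac32,\frac1{2p}\}$.} Here $a$ and $1-s$ lie in $\Sigma$.
By Lemma~\ref{lem:triangle} with $t=0$, the point $-2^{-1/a}$ lies in $T_a$. The function
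\[
  s\longmapsto-f_{a,\,1-s}\bigl(-2^{-1/a}\bigr)
\]
is thus holomorphic and omits $0$ and $1$. By Lemma~\ref{lem:weld}(ii) it equals $m(s)$ for
$\frac12<s<1$.

\emph{Patching.} In this strip, and in the half-plane of Lemma~\ref{lem:sectors}, $\varphi$
extends together with $m$, since both regions are simply connected and $m\ne0,1$. The three
regions cover $\Re s>0$, because $1/(2q)>\frac12$ and $1/(2p)>1$. Each extension agrees with the
real-analytic median on its whole real interval, so the extensions agree on the overlaps.
\end{proof}

\begin{remark}[The half-plane cannot be enlarged]\label{rem:sing}
As $\xi\downarrow0$, $v_1(i\xi)=i\log(2\sigma)/(p\xi)$ tends to $i\infty$. So $e^{v_1}=-1$ at a
sequence of points $i\xi_k\to0$. At each of them $f=-1$, and $|m(s)|\to\infty$ as $s\to i\xi_k$.
The median thus has infinitely many singularities on the imaginary axis.
\end{remark}

\begin{remark}[What is classical in this section]
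That Schwarz--Christoffel integrals with complex exponents describe polygons glued by
similarities belongs to the theory of affine surfaces; see Veech \cite{veech}, and Ch\'eritat
\cite{cheritat} for the link with the Beltrami equation. We claim only its application to the
median, including the verification that the level $\frac12$ stays inside the first triangle.
\end{remark}

\section{The sign on the imaginary axis}\label{sec:axis}

For real $s$, move the level of the distribution function linearly from its value at the mean
to $\frac12$:
\begin{equation}\label{eq:u}
  u(t):=\tfrac12+(1-t)\,\Delta\,\beta(s)\,\theta(s),\qquad0\le t\le1 .
\end{equation}
By \eqref{eq:F}, the point $y(t)=F_s^{-1}(u(t))$ solves
\begin{equation}\label{eq:ode}
  \dot y=-\frac{\Delta\,\theta(s)}{pq\,s}\,e^{sK(y)},\qquad y(0)=0,
\end{equation}
and $y(1)=-\varphi(s)$. The next two lemmas carry this description to complex $s$.

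\begin{lemma}[Large $s$]\label{lem:large}
Let $\Re s\ge0$ and $\varepsilon:=\Delta/(pq|s|)<\frac45$. With the branch of $K$ vanishing at
$0$, the solution of \eqref{eq:ode} exists on $[0,1]$ and satisfies $|y|<\varepsilon$,
$|sK(y)|<\log2$ and $y(1)=-\varphi(s)$. Moreover $s\varphi(s)\to c_\infty$ as $s\to\infty$.
\end{lemma}

\begin{proof}
We have $K(0)=K'(0)=0$ and $K''(y)=pq\,(qe^{-y/2}+pe^{y/2})^{-2}$. For $|y|\le\frac45$ the
bracket has real part at least $e^{-|y|/2}\cos\frac25$. Integrating twice, we get for
$|y|\le\varepsilon$
\[
  |sK(y)|\le\Delta\,\frac{e^{\varepsilon}-1-\varepsilon}{\varepsilon\cos^2\frac25}
  <0.63<\log2 .
\]
Since $|\theta|\le\frac12$, it follows that $|\dot y|<\varepsilon$ as long as
$|y|\le\varepsilon$. So the solution stays in $|y|<\varepsilon$ up to time $1$. The value $y(1)$
is continuous in $s$, holomorphic for $\Re s>0$, and equal to $-\varphi(s)$ for real $s$. Hence
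it equals $-\varphi(s)$ throughout. Finally, as $s\to\infty$ we have $sK(y)=O(\varepsilon)$ and
$\theta\to\frac13$, which gives the limit.
\end{proof}

\begin{lemma}[Imaginary $s$]\label{lem:imag}
Let $s=i\xi$, $\xi>0$. There is a continuous $y:[0,1]\to\C$ with $y(1)=-\varphi(s)$ which solves
\eqref{eq:ode} on $[0,1)$, for some continuous determination of $K(y(t))$.
\end{lemma}

\begin{proof}
Consider the connected open set of pairs $(s,v)$ with $|\Re s|<1/(2q)$ and $e^v\in T_a$. On it
\[
  \widetilde K:=\log q+\log\bigl(1+f_{a,b}(e^v)\bigr)-pY
\]
is a holomorphic determination of $K(Y)$. Differentiating \eqref{eq:FY} gives
\begin{equation}\label{eq:dY}
  pq\,s\,\beta(s)\,e^{-s\widetilde K}\,\partial_vY=a\,\sigma e^{av}
\end{equation}
on an open subset of $\R^2$, and hence on the whole set.

Let $s=i\xi$. By Lemma~\ref{lem:beta} and \eqref{eq:argtheta}, the argument of $\beta\theta$
lies in $(-\pi,0)$. So the path \eqref{eq:u} lies in the open lower half-plane for $t<1$. With
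the principal logarithm put
\[
  v(t):=\frac1a\log\frac{u(t)}{\sigma},\qquad y(t):=Y\bigl(s,v(t)\bigr).
\]
For $t<1$ we have $\Re v(t)=\arg u(t)/(p\xi)<0$, that is, $e^{v(t)}\in\D=T_a$. Thus $y$ is
continuous on $[0,1]$. By \eqref{eq:dY} it satisfies the differential equation on $[0,1)$, and
by \eqref{eq:phiY} it ends at $-\varphi(s)$.

It remains to prove $y(0)=0$, for which we let $s$ vary. The hypergeometric form of the
incomplete beta function gives
\[
  u_0(s):=\tfrac12+\Delta\beta(s)\theta(s)=q\,\beta(s)\sum_{n\ge0}\frac{(s)_n}{(ps+1)_n}\,p^n .
\]
This is holomorphic in $\Re s>-1$, with $u_0(0)=q$ and
\[
  (\log u_0)'(0)=p\log p+q\log q-\log q=p\log(p/q).
\]
Hence $v_0(s):=a^{-1}\log(u_0/\sigma)$ is holomorphic near the segment $[0,i\xi]$. It has
negative real part on the whole segment, since $v_0(0)=\log(p/q)$. Therefore $Y(s,v_0(s))$ is
holomorphic in a connected neighbourhood of the segment. For small $s>0$ it vanishes, by
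\eqref{eq:FY} and $F_s(0)=u_0(s)$. So it vanishes at $s=i\xi$.
\end{proof}

\begin{proposition}\label{prop:sign}
For every $\xi>0$ we have $\Re\varphi(i\xi)\le0$.
\end{proposition}

\begin{proof}
For $s=i\xi$, equation \eqref{eq:ode} reads $\dot y=i\varepsilon\theta e^{i\xi K(y)}$, with
$\varepsilon=\Delta/(pq\xi)$. Hence
\[
  \Re\dot y=-|\dot y|\sin\Omega,\qquad \Omega:=\arg\theta(i\xi)+\xi\Re K(y).
\]
At a point with $\Re y=0$, every determination of $K$ satisfies
\[
  \Re K(y)=\log|q+pe^y|\in[\log\Delta,\,0].
\]
There $\Omega<0$, by \eqref{eq:argtheta}. We show that also $\Omega>-\pi$.

If $\xi\log(1/\Delta)<5\pi/6$, take the solution of Lemma~\ref{lem:imag}; then
$\Omega>-\pi/6-5\pi/6$. Otherwise put $x=\log(1/\Delta)$. Since $4pq=1-\Delta^2$,
\[
  \varepsilon=\frac{2}{\xi\sinh x}\le\frac{12}{5\pi}\cdot\frac{x}{\sinh x}<\frac45 .
\]
We then take the solution of Lemma~\ref{lem:large}, for which $\Omega>-\pi/6-\log2$.

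In both cases $\Re y$ has a positive derivative at each of its zeros in $[0,1)$. It starts at
$0$, so it is positive on $(0,1)$. Thus $-\Re\varphi(i\xi)=\Re y(1)\ge0$.
\end{proof}

\section{The two Binet formulae}\label{sec:binet}

\begin{theorem}[The beta median]\label{thm:main}
Let $0<p<\frac12$. The function $\rho(\xi):=-\Re\varphi(i\xi)$ is continuous, bounded and
nonnegative on $(0,\infty)$, and
\begin{equation}\label{eq:mass}
  \frac2\pi\int_0^\infty\rho(\xi)\,d\xi=c_0-c_\infty .
\end{equation}
For $\Re s>0$,
\begin{align}
  s\varphi(s)&=c_\infty+\frac2\pi\int_0^\infty\frac{\xi^2\rho(\xi)}{s^2+\xi^2}\,d\xi,
  \label{eq:binet2}\\
  \varphi(s)&=\int_0^\infty e^{-st}\kappa(t)\,dt,\qquad
  \kappa(t):=c_\infty+\frac2\pi\int_0^\infty(1-\cos\xi t)\,\rho(\xi)\,d\xi .
  \label{eq:binet1}
\end{align}
\end{theorem}

\begin{proof}
Put $G(s):=c_0/s-\varphi(s)$. By Proposition~\ref{prop:cont}, $G$ is holomorphic in $\Re s>0$,
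continuous up to the boundary except possibly at $0$, and bounded near $0$. By
Lemma~\ref{lem:large} it is bounded near infinity. So $G$ is bounded. It is real on the real
axis, and $\Re G(\pm i\xi)=\rho(\xi)\ge0$ by Proposition~\ref{prop:sign}. A bounded harmonic
function in a half-plane is the Poisson integral of its boundary values. Hence
\[
  G(s)=\frac2\pi\int_0^\infty\frac{s\,\rho(\xi)}{s^2+\xi^2}\,d\xi
\]
for $s>0$, and for $\Re s>0$ by continuation. Multiply by $s$ and let $s\to+\infty$. Monotone
convergence and Lemma~\ref{lem:large} give \eqref{eq:mass}, and \eqref{eq:binet2} follows.
Formula \eqref{eq:binet1} follows from Fubini's theorem and
\[
  \int_0^\infty e^{-st}(1-\cos\xi t)\,dt=\frac{\xi^2}{s(s^2+\xi^2)} .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:cm}
Let $0<p<\frac12$. The functions $\varphi(s)-c_\infty/s$, $\varphi(s)$ and $1/m(s)$ are
completely monotone. The function $s\varphi(s)$ is a Stieltjes function of $s^2$, and decreases
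strictly from $c_0$ to $c_\infty$. In particular, for all $0<a<b$ the median $m$ of
$\mathrm{Beta}(a,b)$ satisfies
\[
  \frac13\Bigl(\frac1a-\frac1b\Bigr)<\log\frac{a(1-m)}{b\,m}<\frac1a\log\frac{2b}{a+b}.
\]
On every ray $b/a=\mathrm{const}$, the ratio of the middle term to the lower bound tends to $1$
at infinity, and its ratio to the upper bound tends to $1$ at the origin.
\end{corollary}

\begin{proof}
In \eqref{eq:binet1} we have $\kappa\ge c_\infty>0$. Moreover $1/m=1+(q/p)e^{\varphi}$, and the
exponential of a completely monotone function is completely monotone. The rest is read from
\eqref{eq:mass} and \eqref{eq:binet2}; here $\rho\not\equiv0$ because $c_0>c_\infty$.
\end{proof}

The passage from \eqref{eq:source} to the gamma law is only formal in \cite{elezovic}, since
the remainder is not uniform as $p\to0$. Positivity makes the same passage rigorous for
\eqref{eq:binet2}.

\begin{theorem}[The gamma median]\label{thm:gamma}
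There is a positive measure $\mu$ on $(0,\infty)$, of total mass $\log2-\frac13$, such that for
all $a>0$
\[
\begin{aligned}
  \log\frac{a}{m_\Gamma(a)}
  &=\frac1{3a}+\frac1a\int\frac{\xi^2}{a^2+\xi^2}\,d\mu(\xi)\\
  &=\int_0^\infty e^{-at}\Bigl[\frac13+\int(1-\cos\xi t)\,d\mu(\xi)\Bigr]dt .
\end{aligned}
\]
Hence $a\log(a/m_\Gamma(a))$ is a Stieltjes function of $a^2$, and
\[
  \log\frac a{m_\Gamma(a)}-\frac1{3a},\qquad\frac a{m_\Gamma(a)},\qquad
  \frac{m_\Gamma'(a)}{m_\Gamma(a)}
\]
are completely monotone.
\end{theorem}

\begin{proof}
Fix $a$, put $s=a/p$, and let $p\to0$. Then $b\cdot\mathrm{Beta}(a,b)$ converges in law to the
gamma law of shape $a$, so $\varphi(a/p)\to\log(a/m_\Gamma(a))$. After rescaling $\xi$,
\eqref{eq:binet2} reads
\[
  a\,\varphi(a/p)=pc_\infty+\int\frac{\xi^2}{a^2+\xi^2}\,d\mu^{(p)}(\xi),
\]
where $\mu^{(p)}\ge0$ does not depend on $a$. Here $pc_\infty\to\frac13$, and $\mu^{(p)}$ has
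mass $p(c_0-c_\infty)\to\log2-\frac13$. Along a sequence $p\to0$ these measures converge weakly
on the compact interval $[0,\infty]$ to a measure $\mu$. This gives the first formula. The
function $a\log(a/m_\Gamma(a))$ has the limits $\log2$ at $0$ and $\frac13$ at $\infty$
\cite{bp2006}, so $\mu$ has no atom at either end. The rest follows as for the beta law, using
$m_\Gamma'/m_\Gamma=1/a-(\log(a/m_\Gamma))'$.
\end{proof}

\begin{remark}[Comparison with earlier results]\label{rem:lit}
For the gamma law, Alm \cite{alm} proved the Chen--Rubin conjecture that $n-m_\Gamma(n)$
increases. Berg and Pedersen proved its continuous version and the monotonicity of
$a\log(a/m_\Gamma(a))$ \cite{bp2006}, and then the convexity of $m_\Gamma$ \cite{bp2008}.
Theorem~\ref{thm:gamma} extends the second of their results to all orders, in the variable
$a^2$. We do not claim that it implies the other two.

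For the beta law with $b$ fixed, Askitis \cite{askitis} proved that every quantile is
log-concave in $a$. Lyon \cite{lyon} proved, among other bounds, that Kerman's approximation
$(a-\frac13)/(a+b-\frac23)$ \cite{kerman} lies below the median for $\frac13<a<b$. He also
expanded the logit of the median to second order along rays.

The logit scale matters. The literal analogue of the Chen--Rubin function is $s(p-m(s))$, and
it is not monotone when $pq>\frac4{43}$. Indeed it tends to $0$ as $s\to0$, while by
\eqref{eq:source} it approaches $\Delta/3$ from above.
\end{remark}

\section{Consequences for approximations of the median}\label{sec:cons}

\begin{theorem}[Late terms and Borel sum]\label{thm:borel}
Fix $0<p<\frac12$, and let $m(s)\sim p-\sum_{n\ge0}M_ns^{-n-1}$ be the complete form of
\eqref{eq:source}. As $n\to\infty$,
\begin{equation}\label{eq:late}
  M_n=\frac{\sqrt q}{2\pi}\,\frac{\Gamma(n+\frac12)}{(2\pi p)^n}
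  \Bigl[\cos\frac{(2n-1)\pi}4+O(n^{-1})\Bigr].
\end{equation}
So the series diverges for every $s$, and the signs of $M_n$ eventually repeat the pattern
$+,+,-,-$. The Borel transform $\widehat M(t):=\sum M_nt^n/n!$ continues analytically along
$[0,\infty)$, and
\begin{equation}\label{eq:borel}
  m(s)=p-\int_0^\infty e^{-st}\,\widehat M(t)\,dt\qquad\text{whenever }\Re s>0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Reduction to $\theta$.} Put $z=1/s$ and $\varphi=\Delta zW/(pq)$. Equation
\eqref{eq:median} becomes
\[
  \int_0^W\exp\Bigl(-z^{-1}K\Bigl(-\frac{\Delta zt}{pq}\Bigr)\Bigr)\,dt=\theta .
\]
The integrand is holomorphic near $z=0$ and equals $1$ there. So $W$ is a holomorphic function
of $(\theta,z)$ near $(\frac13,0)$, equal to $\theta$ when $z=0$. Since $p-m=-K'(-\varphi)$, we
obtain for large $s$ in the half-plane
\begin{equation}\label{eq:A}
  s\bigl(p-m(s)\bigr)=\Delta\,\theta(s)+z\,A\bigl(\theta(s)-\tfrac13,\,z\bigr),
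\end{equation}
with $A$ holomorphic near $(0,0)$. By \eqref{eq:thetaD} and Watson's lemma,
$\theta\sim\sum\theta_nz^n$ with $\Delta\theta_n=\frac12pq\,D^{(n+1)}(0)$. The $M_n$ arise by
formal substitution of this series in \eqref{eq:A}.

\emph{Late terms.} By \eqref{eq:J}, $D'$ is holomorphic off the half-lines
$2\pi ikp-[0,\infty)$ and $2\pi ikq-[0,\infty)$, $k\ne0$. Its only possible singularities in
$|\tau|\le2\pi p$ are therefore $\pm\tau_0$, where $\tau_0=2\pi ip$. Of the two terms in
\eqref{eq:masses}, $y_+'$ is regular at $\tau_0$ by the same integral representation, and
$y_-'$ has period $\tau_0$. So by \eqref{eq:puiseux}, near $\tau_0$ the function $D'$ equals
$(2pq(\tau-\tau_0))^{-1/2}$ plus a convergent power series in $(\tau-\tau_0)^{1/2}$. Here
\[
  (\tau-\tau_0)^{-1/2}=(2\pi p)^{-1/2}e^{i\pi/4}(1-\tau/\tau_0)^{-1/2}.
\]
Darboux's method, applied at $\tau_0$ and its conjugate, shows that $\Delta\theta_n$ equals the
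right side of \eqref{eq:late}.

For the nonlinear term we use an argument of Bender \cite{bender}. Put
$\omega_n=\Gamma(n+\frac12)(2\pi p)^{-n}$. Then
$\sum_{j=1}^{n-1}\omega_j\omega_{n-j}\le C\omega_{n-1}$. By induction, the coefficient of $z^n$
in $(\sum_{j\ge1}\omega_jz^j)^k$ is at most $C^{k-1}\omega_{n-k+1}$. Both arguments of $A$ are
majorised by a multiple of $\sum_{j\ge1}\omega_jz^j$. Hence the coefficient of $z^n$ in $A$ is
at most $\sum_{k=1}^nC_1^k\omega_{n-k+1}=O(\omega_n)$ in modulus. Thus
$M_n=\Delta\theta_n+O(\omega_{n-1})$, which proves \eqref{eq:late}.

\emph{Summation.} By \eqref{eq:A}, for large $s$,
\[
  p-m(s)=\sum_{j,k\ge0}A_{jk}\,(\theta-\tfrac13)^js^{-k-1},\qquad|A_{jk}|\le C_2^{j+k+1}.
\]
By \eqref{eq:J}, $g$ is holomorphic and bounded in the convex set
$\Pi=\{t:\operatorname{dist}(t,[0,\infty))<\pi p\}$. The Borel transform is the series of
convolutions $\sum A_{jk}\,g^{*j}*1^{*(k+1)}$, whose terms are bounded in $\Pi$ by
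$C_3^{j+k+1}|t|^{j+k}/(j+k)!$. So $\widehat M$ is holomorphic and of exponential growth in
$\Pi$, and \eqref{eq:borel} holds for large $s>0$.

On the other hand, $p-m$ is holomorphic in $\Re s>0$ by Proposition~\ref{prop:cont}, and equals
$\Delta/(3s)+O(|s|^{-2})$ for large $|s|$ by \eqref{eq:A}. Laplace inversion on the line
$\Re s=\epsilon$ shows that it is the transform of a continuous function which is
$O(e^{\epsilon t})$, for every $\epsilon>0$. By uniqueness that function is $\widehat M$.
\end{proof}

Proposition~\ref{prop:theta} alone also settles a question about the classical approximation of
Paulson \cite{paulson}, which is built on the Wilson--Hilferty transformation. Lyon
\cite[Conjecture 1]{lyon} conjectured the following bound. He proved it for $a=1$, and for
large $a$ on each ray.

\begin{theorem}[Lyon's conjecture]\label{thm:lyon}
Let $\lambda(x):=x\bigl(1-\frac1{9x}\bigr)^3$. For $1\le a<b$,
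\[
  \med\mathrm{Beta}(a,b)<\frac{\lambda(a)}{\lambda(a)+\lambda(b)} .
\]
\end{theorem}

\begin{proof}
The assertion is
\[
  \varphi(s)>\int_{1/b}^{1/a}\frac{3\,dv}{9-v}=:\Bigl(\frac1a-\frac1b\Bigr)w(s),
  \qquad s\ge\frac1p .
\]
Since $K\ge0$ on $\R$, \eqref{eq:median} gives $\varphi>(\frac1a-\frac1b)\theta$. So it suffices
to prove $\theta>w$. Now $s(\theta-\frac13)$ increases. The function $s(w-\frac13)$ decreases,
being the mean of $c/(27-3c/s)$ over $1/q\le c\le1/p$. It is therefore enough to take $s=1/p$,
that is, $a=1$.

Then $\beta=q^b$ and $I_p(1,b)=1-q^b$. With $t=1/b\in(0,1)$ and $E(t):=(1+t)^{1+1/t}$, so that
$E(1)=4$, we find
\[
\begin{aligned}
  \theta&=\frac{\frac12E(t)-1-t}{1-t}=1-\frac12\int_0^1E'(1-v+vt)\,dv,\\
  w&=\int_0^1\frac{3\,dv}{8+v(1-t)} .
\end{aligned}
\]
The formula
\[
  \log E(t)=1+\int_1^\infty\Bigl(\frac1x-\frac1{x+t}\Bigr)\Bigl(1-\frac1x\Bigr)dx
\]
shows that $0<\Im\log E<\pi$ for $\Im t>0$. So $E$ maps the upper half-plane into itself, and it
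is real analytic on $(-1,\infty)$. Its Nevanlinna representation gives $E'''\ge0$ on that
interval. Hence $\theta$ is concave in $t$, while $w$ is convex. It remains to compare them at
the ends. At $t=0$ we have $e/2-1>0.359>3\log\frac98$, and at $t=1$ we have
$2\log2-1>0.386>\frac38$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For fixed $p<\frac12$, the expansion \eqref{eq:source} is the beginning of a divergent series
that determines the median exactly. Behind it stand the integrals \eqref{eq:binet2} and
\eqref{eq:binet1}, as Binet's integrals stand behind Stirling's series. The analogy has a limit:
by \eqref{eq:late} the late coefficients do not alternate, so consecutive partial sums cannot
always bracket the median.

Lemma~\ref{lem:sectors} and the second strip of Proposition~\ref{prop:cont} apply unchanged to
every quantile, and continue it to $\Re s>\frac12$. The level $\frac12$ was used in the first
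strip and in Section~\ref{sec:axis}. We have not determined which other levels admit a formula
with a density of one sign. Nor have we identified the measure $\mu$ of
Theorem~\ref{thm:gamma}; we expect it to have the density $\frac2\pi\log|m_\Gamma(i\xi)/\xi|$.

Lemma~\ref{lem:weld} allows $a$ and $b$ to vary independently. It may therefore be useful when
$b$ is fixed, the regime of Askitis's conjecture \cite{askitis} that $-a\log x$ is concave in
$a$ for $b>1$, where $x$ is a fixed quantile of $\mathrm{Beta}(a,b)$. That conjecture is not
addressed here.

\end{document}
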